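# Sampling Accelerates Stochastic Adaptive Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic adaptive gradient method (SA-GD) of Zhou, Gao and Goldfarb computes its direction and its step size from one sample. We ask whether it can need fewer iterations than the same method run with exact derivatives, and show that it can. Suppose the objective is self-concordant, its Hessian has eigenvalues in $[\ell,L]$, and the second largest eigenvalue is at most $\Lambda$. When the samples are neither too small nor too large, the worst-case number of iterations per digit of accuracy is of order exactly $\sqrt{L\Lambda}/\ell$. With exact derivatives it is of order $L/\ell$. For a single outlying eigenvalue, sampling therefore replaces the condition number by its square root, without momentum or a step size schedule. For noiseless least squares with the design on which SA-GD was first tested, we find the exact constant in this rate, and prove that it tends to zero as the sample size grows.

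## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}F(x)=\mathbb E_\xi f(x,\xi).$$
Zhou et al. (2017) proposed the following method, SA-GD, which is based on the step size of Gao & Goldfarb (2016). At iteration $k$, draw $m_k$ independent samples, and let $g_k$ and $G_k$ be the sample means of $\nabla f(x_k,\xi)$ and $\nabla^2f(x_k,\xi)$. Then set
$$x_{k+1}=x_k-t_kg_k,\qquad t_k=\frac{\alpha_k}{1+\alpha_k\delta_k},\qquad \delta_k=\sqrt{g_k^TG_kg_k},\qquad \alpha_k=\frac{\|g_k\|^2}{\delta_k^2}.\tag{1}$$

Analyses of such methods treat sampling as an error, and draw enough samples to recover the deterministic rate. The resulting iteration bounds are at least linear in the condition number $\kappa$. This is the case for dynamic sampling (Byrd et al., 2012; Bollapragada et al., 2018), for stochastic line searches (Vaswani et al., 2019; Paquette & Scheinberg, 2020), and for the refinement of SA-GD by Bahamou & Goldfarb (2019), who noticed occasional long steps in their experiments. For SGD with a tuned constant step, the full gradient rate is a ceiling that large batches approach (Ma et al., 2018).

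Is the deterministic rate also a ceiling for SA-GD? A two-dimensional quadratic with eigenvalues $L\gg\ell$ suggests otherwise. If the components of the gradient have ratio $u$, then $\alpha=(1+u^2)/(Lu^2+\ell)$. Exact line search maps $u$ to $-1/u$, so a run that starts near $|u|=1$ takes steps of order $1/L$ forever (Akaike, 1959). A sampled gradient should instead have $|u|\le\kappa^{-1/2}$ about once in $\sqrt\kappa$ iterations. Formula (1) then responds with a step of order $1/\ell$.

We prove three results that make this precise.

1. Under a two-sided condition on the sample size, SA-GD needs $O(\sqrt{L\Lambda}/\ell)$ iterations per digit, where $\Lambda$ bounds the second eigenvalue of the Hessian. The bound is global and non-asymptotic. The objective need not be quadratic or separable, and the noise need not be Gaussian.
2. This bound is sharp whenever $2\ell\le\Lambda\le L$. On the same instances, exact derivatives require $\Omega(L/\ell)$ iterations per digit.
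3. On noiseless least squares with the design of Zhou et al., and a fixed sample size proportional to $n$, the squared error decays like $\exp(-(c_*+o(1))k/\sqrt\kappa)$. We give a formula for $c_*>0$, and show that $c_*\to0$ as the sample size per dimension increases.

The closest earlier results randomize the step length of an exact gradient method. Raydan & Svaiter (2002) found experimentally that random relaxation speeds up steepest descent. Inverse steps drawn from the arcsine law give the $\sqrt\kappa$ rate asymptotically on quadratics (Pronzato & Zhigljavsky, 2011; Kalousek, 2017) and on separable functions (Altschuler & Parrilo, 2024). Those laws are built from $\ell$ and $L$. In SA-GD, steps with a similar heavy tail arise from the sampling itself. When the eigenvalue clusters are known, specially designed schedules are faster still (Oymak, 2021; Kelner et al., 2021). To our knowledge, sampling alone has not previously been shown to improve the exponent of $\kappa$ for a gradient method.

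Section 2 lists the assumptions, and Section 3 gives sample sizes that satisfy them. Section 4 contains the one-step estimate. Section 5 states the upper and lower bounds, Section 6 treats the least squares problem, and Section 7 discusses the results. The remaining proofs are given in full in the supplementary material.

## 2. Assumptions and Notation

Let $n\ge2$ and $G(x)=\nabla^2F(x)$. Let $x^*$ be the minimizer, and put
$$\Delta_k=F(x_k)-F(x^*),\qquad T_\epsilon=\min\{k:\Delta_k\le\epsilon\}.$$
The sample size $m_k$ may depend on the past, and $\mathbb E_k$ denotes expectation given the past. We write $h_k=\nabla F(x_k)$, $e_k=g_k-h_k$ and $\eta_k=\alpha_k\delta_k$. Note that $1/t_k=1/\alpha_k+\delta_k$.

Let $\lambda_k$ be the largest eigenvalue of $G(x_k)$, let $v_k$ be a corresponding unit eigenvector, and let $P_k=I-v_kv_k^T$. With $\kappa=L/\ell$, define
$$\sigma_k^2=\mathbb E_k(v_k^Te_k)^2,\qquad \nu_k=\max\{\|P_kh_k\|,\ \|h_k\|/\sqrt\kappa\}\le\|h_k\|.$$

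**Assumptions** (with positive parameters $\theta,\theta_0,B$):

1. For all $x$, $\ell I\preceq G(x)\preceq LI$, and the second largest eigenvalue of $G(x)$ is at most $\Lambda$. Here $0<\ell\le\Lambda\le L$.

2. For all $x$ and $d$, $|\nabla^3F(x)[d,d,d]|\le(d^TG(x)d)^{3/2}$.

3. *(The sample is large enough.)* We have $\sigma_k\le\theta\nu_k$, and $G_k\succ0$ almost surely. The event
$$\mathcal E_k=\{\|P_ke_k\|\le\theta\nu_k,\ \ (1-\theta)G(x_k)\preceq G_k\preceq(1+\theta)G(x_k)\}$$
satisfies $\mathbb E_k[\Gamma_k^2;\mathcal E_k^c]\le\theta^2\kappa^{-2}$, where $\Gamma_k=(1+\ell\|G_k^{-1}\|)(1+\|e_k\|/\|h_k\|)$.

4. *(Some noise remains.)* If $\|h_k\|\le\sqrt L$, then $\sigma_k\ge\theta_0\nu_k$, and the conditional distribution function of $v_k^Te_k/\sigma_k$ differs from the standard normal one by at most
$$\beta=\min\{B\sqrt{\Lambda/L},\ (\log2\kappa)^{-2}\}.$$

Any standard self-concordant function satisfies Assumption 2 after multiplication by 4. We do not require self-concordance of the sampled objectives, or bounded iterates. Assumption 3 is a form of the norm test of Byrd et al. (2012), applied after discounting the gradient along $v_k$. The lower bound on $\sigma_k$ in Assumption 4 is the new requirement.

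## 3. Stochastic Framework

In regression, the covariance of the gradient is typically comparable to a multiple of the Hessian. An outlying eigenvalue then carries a large share of the noise, and Assumptions 3 and 4 can hold together. Write $\|X\|_{\psi_1}=\sup_{j\ge1}j^{-1}(\mathbb E|X|^j)^{1/j}$. Consider the following conditions, for a constant $A\ge1$, a positive function $R$, and all $x\ne x^*$ and $d$:
$$\begin{gathered}\|d^T\nabla f(x,\xi)\|_{\psi_1}^2\le R(x)\,d^TG(x)d,\qquad \|d^T\nabla^2f(x,\xi)d\|_{\psi_1}\le A\,d^TG(x)d,\\ \operatorname{Var}(v^T\nabla f(x,\xi))\ge LR(x)/A.\end{gathered}\tag{2}$$
Here $v$ is the top eigenvector of $G(x)$.

By *Gaussian regression* we mean $f=\mathcal L(a^Tx-y)$, where $(a,y)$ is centered Gaussian, $\mathcal L(0)=\mathcal L'(0)=0$, $1\le\mathcal L''\le2$ and $|\mathcal L'''|\le1/2$. In this case we take $L/2$, $\Lambda/2$ and $\ell$ to be the first, second and last eigenvalues of $\operatorname{Cov}(a)\succ0$.

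**Proposition 3.1.** *(a) Gaussian regression satisfies Assumptions 1 and 2. It satisfies (2) with $R=CF$, where $A$ and $C$ are absolute constants.*

*(b) Suppose that (2) holds and that $n+\log^4(2\kappa)\le AL/\Lambda$. Suppose also that either $\nabla^2f\succeq(\ell/A)I$ or the problem is Gaussian regression. For each $\theta\in(0,1)$ there is $M=M(A,\theta)$ such that any sample sizes with*
$$M\le\frac{m_k\nu_k^2}{LR(x_k)}\le M'$$
*satisfy Assumptions 3 and 4, with $B=1$ and $\theta_0=(AM')^{-1/2}$.*

The proof is in Section A. It does not require $\xi$ to have a density, so finite data sets are allowed. For Gaussian regression with noiseless labels and $\Lambda=O(\ell)$, we have $\nu_k^2\asymp\ell F(x_k)$, so a fixed sample size of order $\kappa$ satisfies the rule.

## 4. Self-Concordant Functions and the Sampled Step

When studying one iteration, we drop the index $k$, write $G=G(x_k)$ and $s=-tg$, and mark the next iterate with $+$. The sampled Hessian is still written $G_k$.

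We use two standard bounds (Nesterov, 2004, Section 4.1.4), applied to $F/4$. Let $r=\sqrt{s^TGs}<2$ and $\bar G=\int_0^1G(x+us)\,du$. Then
$$F(x+s)\le F(x)+h^Ts+\frac{r^2}{2(1-r/2)},\qquad(1-r/2)G\preceq\bar G\preceq\frac{G}{1-r/2}.\tag{3}$$

**Lemma 4.1.** *Let $\theta\le1/10$. On $\mathcal E$,*
$$\Delta^+\le\Delta-tQ,\qquad Q=h^Tg-\tfrac35\|g\|^2.$$
*Moreover $r\le1.06$ and $h^+=h+\bar Gs$, with $\bar G\preceq3G$ and $\|\bar G-G\|\le\lambda\eta$.*

*Proof.* Put $\hat r=t\delta=\eta/(1+\eta)$. On $\mathcal E$ we have $r^2\le\hat r^2/0.9$, so $r\le1.06$ and $r/2\le\hat r$. Also $\hat r/(1-\hat r)=\eta$ and $\hat r^2/(1-\hat r)=t\|g\|^2$. Substitute these into (3). □

Since $Q=\frac25\|h\|^2-\frac15h^Te-\frac35\|e\|^2$,
$$\|e\|\le\|h\|/2\quad\Longrightarrow\quad Q\ge0.15\|h\|^2.\tag{4}$$

## 5. Acceleration of Stochastic Adaptive GD

### 5.1. Upper Bound

**Theorem 5.1.** *There is an absolute constant $\bar\theta>0$ with the following property. If Assumptions 1–4 hold with $\theta\le\bar\theta$, then for every $x_0$ and every $\epsilon>0$,*
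$$\mathbb E\,T_\epsilon\le C(\theta_0,B)\left(\sqrt{\kappa\Delta_0}+\frac{\sqrt{L\Lambda}}{\ell}\log\Big(1+\frac{\Delta_0}\epsilon\Big)\right).$$

The proof is in Section B, and we outline it here. If the true gradient is not nearly parallel to $v$, the noise almost cancels its $v$-component with probability of order $\sqrt{\Lambda/L}$. The step is then at least of order $1/\Lambda$, apart from damping. If the gradient is nearly parallel to $v$, such a cancellation is unlikely, but the next step usually halves the gradient. The logarithm of the gradient norm grows by only $O(1)$ per step in expectation, so these iterations cannot dominate the run. The argument never compares eigenvectors at different points, which is why the Hessians need not commute.

### 5.2. Lower Bounds

**Theorem 5.2.** *Let $0<\theta<1$ and $2\ell\le\Lambda\le L$. There are a quadratic problem, a point $x_0$, and sample sizes satisfying Assumptions 1–4 with $\theta_0=\theta/3$ and $B=1$, such that the following hold for all $\epsilon<\Delta_0/2$.*

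*(a) SA-GD has $\displaystyle\mathbb E\,T_\epsilon\ge c(\theta)\frac{\sqrt{L\Lambda}}\ell\log\frac{\Delta_0}{2\epsilon}$.*

*(b) If $\kappa\ge10$, iteration (1) with exact derivatives has $\displaystyle T_\epsilon\ge\frac{L}{20\,\ell}\log\frac{\Delta_0}{2\epsilon}$.*

The proof is in Section C. Part (a) shows that the dependence on $\Lambda$ cannot be removed. By part (b) and Theorem 5.1, sampling saves a factor of order $\sqrt{L/\Lambda}$ on these instances.

This comparison concerns the worst case. The speed of exact steepest descent depends on its starting point. With only two distinct eigenvalues, it is even fast on average over uniformly random starting directions (Yu, 2023). Theorem 5.1 holds from every starting point.

## 6. The Least Squares Test Problem

Zhou et al. tested SA-GD on least squares with features
$$X\sim N\big(0,(1-\rho^2)I+\rho^2\mathbf 1\mathbf 1^T\big)$$
and $m_k=n$. For $0<\rho<1$ this covariance has one outlying eigenvalue, and $\kappa=1+n\rho^2/(1-\rho^2)$.

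We remove their ridge term and label noise, so that a fixed sample size can give convergence. Thus $f=(X^T(x-x^*))^2$. We take $m_k=m=\lceil n/\gamma\rceil$ for a fixed $\gamma>0$. Their choice $\gamma=1$ is outside Assumption 3, because the sampled Hessian is then inaccurate, but the rate can be computed directly.

The answer involves a Markov chain on the circle $\mathbb R\cup\{\infty\}$:
$$u_{j+1}=-\zeta_j-\frac1{u_j+\zeta_j},\qquad\zeta_j\sim N(0,\tau^2)\text{ independent}.\tag{5}$$
At $\tau=0$ this is the zigzag $u\mapsto-1/u$. Let $\varphi_\tau$ be the $N(0,\tau^2)$ density, with $\varphi_\tau(\infty)=0$.

**Lemma 6.1.** *For $\tau>0$, the chain (5) has a unique stationary law $\pi_\tau$. The number $p(\tau)=\int\varphi_\tau\,d\pi_\tau$ is positive, and $p(\tau)\to0$ as $\tau\to0$.*

**Theorem 6.2.** *Fix $\rho\in(0,1)$ and $\gamma>0$. Put*
$$M_2=1+\gamma,\qquad M_3=1+3\gamma+\gamma^2,\qquad\tau^2=\frac{\rho^2\gamma}{(1-\rho^2)M_2},$$
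$$c_*(\rho,\gamma)=\frac{4\pi\,p(\tau)}{\sqrt{M_2}}\Big(\sqrt{M_3}-\operatorname{Re}\sqrt{M_3-M_2(1+i\sqrt\gamma)}\Big).$$
*Then $c_*>0$. There are numbers $\varepsilon_n\to0$ such that, for all large $n$ and every $x_0\ne x^*$, almost surely,*
$$\limsup_{k\to\infty}\left|\frac{\sqrt\kappa}{k}\log\|x_k-x^*\|^2+c_*(\rho,\gamma)\right|\le\varepsilon_n.$$

Both results are proved in Section D. For comparison, SGD with a constant step $t$ has $\mathbb E(x_k-x^*)=(I-tG)^k(x_0-x^*)$. Its mean squared error therefore needs $\Omega(\kappa)$ iterations per digit in the worst case, at every batch size.

By Lemma 6.1, $c_*(\rho,\gamma)\to0$ as $\gamma\to0$. This has the following consequence.

**Corollary 6.3.** *Fix $\rho\in(0,1)$ and $K>1$. There is $\gamma<1$ such that, for all large $n$ and from every $x_0\neq x^*$, SA-GD with $\lceil n/\gamma\rceil$ samples per step almost surely needs, asymptotically, at least $K$ times as many iterations per digit as SA-GD with $n$ samples per step.*

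## 7. Discussion

Zhou et al. asked how the sample size should be chosen. In the presence of an outlying eigenvalue, our results give a two-sided answer. The error along that eigenvector should remain comparable to the rest of the gradient, and reducing it further can cost iterations as well as samples.

The results have limits. They concern iteration counts, and do not assert optimal total sample complexity. The rule in Proposition 3.1 uses population quantities, as the exact norm test does, although only up to constant factors. Our constant in Theorem 5.1 is exponential in $\theta_0^{-2}$. Three questions remain:

1. What is the true dependence on $\theta_0$?
2. Can the two-sided rule be enforced from the samples alone, with the same guarantee?
3. In the setting of Section 6, how does $c_*$ change when the smaller eigenvalues are unequal?

# Supplementary Material

## A. Proof of Proposition 3.1

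**(a)** Let $\Sigma=\operatorname{Cov}(a)$. Then $\Sigma\preceq G(x)\preceq2\Sigma$ and $\mathbb E|a^Td|^3\le2(d^T\Sigma d)^{3/2}$. These give Assumptions 1 and 2.

The residual $r=a^Tx-y$ is centered Gaussian, with $\mathbb Er^2\asymp F(x)$ and $|r|\le|\mathcal L'(r)|\le2|r|$. Gaussian moment bounds and Cauchy–Schwarz give the first two conditions in (2).

For the third, let $X=(v^Ta)\mathcal L'(r)$ and $S^2=\mathbb E(v^Ta)^2\,\mathbb Er^2\asymp LF(x)$. Then $\mathbb EX^2\ge S^2$, while $|X|\le S/2$ with probability bounded below by an absolute constant. Considering separately the cases $|\mathbb EX|\le3S/4$ and $|\mathbb EX|>3S/4$ gives $\operatorname{Var}X\ge cS^2$.

**(b)** The first condition in (2) implies $h^TG^{-1}h\le R$. Hence $\nu^2\le\Lambda R$, and
$$m\ge ML/\Lambda\ge(M/A)(n+\log^42\kappa).$$
Since $LR/A\le\operatorname{Var}(v^T\nabla f)\le4LR$, we have $(AM')^{-1}\le\sigma^2/\nu^2\le4/M$. The Berry–Esseen theorem bounds the distance in Assumption 4 by $C_A/\sqrt m$, which is at most $\beta$ for large $M$.

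We next show that $\mathbb E\Gamma^4\le C_A$. Rosenthal's inequality, applied to each coordinate, gives
$$(\mathbb E\|e\|^8)^{1/4}\le CR\operatorname{tr}(G)/m\le C_A\nu^2,$$
because $\operatorname{tr}G\le(1+A)L$. If $\nabla^2f\succeq(\ell/A)I$, then $\ell\|G_k^{-1}\|\le A$. For Gaussian regression, $\ell\|G_k^{-1}\|\le m\|Z^\dagger\|^2$, where $Z$ is an $n\times m$ standard Gaussian matrix. Halko et al. (2011, Proposition 10.4) give
$$\mathbb P\big(\|Z^\dagger\|\ge3u\sqrt m/(m-n+1)\big)\le u^{-(m-n)}\qquad(u\ge1,\ m\ge n+4).$$
So $\ell\|G_k^{-1}\|$ has a bounded eighth moment once $m\ge2n+20$. The bound on $\mathbb E\Gamma^4$ follows in both cases.

By Cauchy–Schwarz, it now suffices to prove $\mathbb P(\mathcal E^c)\le p_0:=\theta^4/(C_A\kappa^4)$. Apply Bernstein's inequality on a $1/4$-net of the sphere (Vershynin, 2018, Sections 2.8 and 4.4). For $m\ge n+\log(1/p_0)$, with probability at least $1-p_0$,
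$$\max\big\{R^{-1/2}\|G^{-1/2}e\|,\ \|G^{-1/2}G_kG^{-1/2}-I\|\big\}\le C_A\sqrt{\frac{n+\log(1/p_0)}m}.$$
We have $n+\log(1/p_0)\le C_{A,\theta}L/\Lambda$ and $\|Pe\|\le\sqrt\Lambda\,\|G^{-1/2}e\|$. Thus both $\|Pe\|/\nu$ and the relative Hessian error are at most $C_{A,\theta}/\sqrt M$. This is at most $\theta$ for large $M$. □

## B. Proof of Theorem 5.1

The constants $c,C$ are absolute, and $c_1,C_1$ may depend on $\theta_0$ and $B$. Expectations in the lemmas are conditional on the past. An absolute constant $b\le1/10$ will be fixed in Lemma B.3, and $\bar\theta\le b/2$ is then taken sufficiently small. Put
$$a=\frac{\|h\|}{\sqrt\lambda},\qquad\mu=\frac{a^2}{1+a},\qquad z=\frac{v^Tg}{\|h\|},\qquad\zeta=\frac{v^Te}{\|h\|},\qquad y=\frac{\|Pg\|}{\|h\|}.$$
Then $\mathbb E\zeta^2\le\theta^2$, $|z|\le1+|\zeta|$, $\min\{a,a^2\}\le2\mu$ and $\mathbb P(\mathcal E^c)\le\theta^2\kappa^{-2}$. On $\mathcal E$ we have $y\le2$.

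Call an iterate

- *damped* if $a>b$;
- *aligned* if $a\le b$ and $\|Ph\|<b\|h\|$;
- *balanced* otherwise.

Assumption 4 applies to aligned and balanced iterates. Let $D=\mathbb E[\Delta-\Delta^+]$.

**Lemma B.1.** *At every iterate, $D\ge\frac12\mathbb E(\Delta-\Delta^+)_+\ge c\mu$.*

*Proof.* The event $\mathcal E\cap\{|\zeta|\le1/4\}$ has probability at least $1/2$. On it, (4) applies and $1/t\le3\lambda(1+a)$, so $\Delta-\Delta^+\ge\mu/20$. It therefore suffices to show that $\mathbb E(\Delta^+-\Delta)_+\le C\theta^2\mu$.

On $\mathcal E$, either $\|Pe\|\le\|Pg\|/9$ or $\|Pe\|\le\|h\|/\sqrt\kappa$. In both cases,
$$-Q/\|h\|^2\le\big(|z|+z^2-y^2/8\big)_++\big(y/\sqrt\kappa-y^2/8\big)_+.$$
We multiply each term by $t\|h\|^2$ and use $t\le\min\{\alpha,1/\delta\}$.

If the first term is nonzero, then
$$\alpha\le\frac{2(z^2+y^2)}{\lambda z^2}\le\frac{18(1+|z|)}{\lambda|z|},\qquad\frac1\delta\le\frac2{\sqrt\lambda\,|z|\,\|h\|}.$$
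Its contribution is therefore at most $18(1+|z|)^2\min\{a,a^2\}$.

The second term is at most $\min\{2/\kappa,\ y/\sqrt\kappa\}$. Since $\alpha\le2/\ell$ and $1/\delta\le2/(\sqrt\ell\,y\|h\|)$, it contributes at most $4\min\{a,a^2\}$.

Thus, on $\mathcal E$, any increase of $\Delta$ is at most $C(1+\zeta^2)\mu$, and it requires $|\zeta|>1/4$. Its expectation is at most $C\theta^2\mu$.

Off $\mathcal E$, we use $\|s\|\le\|G_k^{-1}\|\|g\|$ and $s^TG_ks<1$. These give $\sqrt L\|s\|\le\kappa\Gamma\min\{a,1\}$. Hence
$$\Delta^+-\Delta\le\|h\|\|s\|+\tfrac L2\|s\|^2\le4\kappa^2\Gamma^2\mu.$$
Assumption 3 bounds this contribution by $4\theta^2\mu$. □

**Lemma B.2.** *At a balanced iterate,*
$$D\ge\frac{c_1\|h\|^2}{\sqrt{L\Lambda}+\sqrt L\,\|h\|}.$$

*Proof.* The normal approximation to $z$ has mean in $[-1,1]$ and standard deviation in $[\theta_0b,1]$. Its density on $[-1,1]$ is at least some $q_0=q_0(\theta_0)>0$. Set $z_0=(B+1)q_0^{-1}\sqrt{\Lambda/L}$.

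If $z_0>b^2/40$, then $L\le C_1\Lambda$. The claim follows from Lemma B.1, because $\mu\ge\|h\|^2/(L+\sqrt L\|h\|)$.

Otherwise,
$$\mathbb P(\mathcal E,\ |z|\le z_0)\ge2z_0q_0-2\beta-\kappa^{-2}\ge\sqrt{\Lambda/L}.$$
On this event $\|Pe\|\le\|Ph\|/2$. Applying (4) to the projected vectors gives
$$Q\ge0.15\|Ph\|^2-2z_0\|h\|^2\ge0.1\,b^2\|h\|^2.$$
Also $\|g\|\ge b\|h\|/2$ and $\delta^2\le2(Lz_0^2+4\Lambda)\|h\|^2$, so $1/t\le C_1(\Lambda+\sqrt\Lambda\|h\|)$. Multiply the resulting decrease by the probability of the event, and use the first inequality in Lemma B.1. □

**Lemma B.3.** *Let $\Psi=\log(1+\|h\|^2/(2\ell\epsilon))$, and suppose $\Delta>\epsilon$. Then $\mathbb E[\Psi^+-\Psi]\le C_1$. At an aligned iterate, $\mathbb E[\Psi^+-\Psi]\le-1/4$.*

*Proof.* Let $X=\log_+(\|h^+\|/\|h\|)$, so that $\Psi^+-\Psi\le2X$. We always have $\|h^+\|\le2\kappa\Gamma\|h\|$, and hence $\mathbb E[X^2;\mathcal E^c]\le\theta^2$.

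At a damped iterate, Lemma 4.1 gives $\|\bar Gs\|\le3\sqrt\lambda\,r\le4\|h\|/b$ on $\mathcal E$. This proves the first claim there.

At the other iterates, on $\mathcal E$,
$$\|h^+\|/\|h\|\le1+3\lambda\alpha(2+|\zeta|),\qquad\lambda\alpha\le2\min\{\kappa,\ 1+4/z^2\}.$$
Thus $X\le C+|\zeta|+Y$, where $Y=\min\{\log\kappa,\ \log_+(1/(4z^2))\}$. Let $\bar q$ bound the density of the normal approximation to $z$ on $[-1/2,1/2]$. Then $\mathbb P(Y>u)\le\bar q\exp(-u/2)+2\beta$, so
$$\mathbb EY^2\le8\bar q+2\beta\log^2\kappa\le8\bar q+2.$$
At a balanced iterate we may take $\bar q=1/(\theta_0b)$. At an aligned iterate the mean has absolute value at least $0.9$, so we may take $\bar q=1$ regardless of the variance. This proves the first claim. It also gives $\mathbb EX^2\le C$ at aligned iterates.

Now consider an aligned iterate and the event $\mathcal E\cap\{|\zeta|\le b\}$. After choosing the sign of $v$, both $h/\|h\|$ and $g/\|h\|$ equal $v+O(b)$. Hence $\lambda\alpha=1+O(b)$ and $\eta=\sqrt\alpha\|g\|=O(b)$. Lemma 4.1 then gives $\|h^+\|\le Cb\|h\|$. Fix $b$ so that this is at most $\|h\|/2$.

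Since $\|h\|^2\ge2\ell\Delta>2\ell\epsilon$, on this event $\Psi^+-\Psi\le\log(5/8)<-0.4$. The complement has probability $q\le2\theta^2/b^2$. By Cauchy–Schwarz,
$$\mathbb E[\Psi^+-\Psi]\le-0.4(1-q)+C\sqrt q\le-1/4$$
when $\bar\theta$ is small. □

*Proof of Theorem 5.1.* We may assume $\Delta_0>\epsilon$. Let $N=\sqrt{L\Lambda}/\ell$ and
$$\Phi(u)=\sqrt{\kappa u}+N\log(1+u/\epsilon).$$
By concavity, $\mathbb E[\Phi(\Delta^+)-\Phi(\Delta)]\le-\Phi'(\Delta)D\le0$. For $\Delta>\epsilon$,
$$\Phi'(\Delta)\ge\tfrac12\big(\sqrt{\kappa/\Delta}+N/\Delta\big).$$
Use Lemma B.1 at damped iterates and Lemma B.2 at balanced ones. Together with $\|h\|^2\ge2\ell\Delta$, they give
$$D\ge c_1\min\{\sqrt{\Delta/\kappa},\ \Delta/N\}.$$
At these iterates, $\Phi$ therefore decreases by at least $c_1/2$ in expectation.

By Lemma B.3, for $C_1$ large enough, the nonnegative process $W_k=C_1\Phi(\Delta_k)+4\Psi_k$ satisfies $\mathbb E_kW_{k+1}\le W_k-1$ whenever $k<T_\epsilon$. Optional stopping gives $\mathbb ET_\epsilon\le W_0$. Finally, $\Psi_0\le\log\kappa+\log(1+\Delta_0/\epsilon)$ and $\log\kappa\le N$. □

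## C. Proof of Theorem 5.2

Split vectors into blocks of sizes $1,d,1$ with $d\ge3$, and index the blocks by superscripts. Take
$$f(x,\xi)=\tfrac12x^TGx+\xi^Tx,\qquad G=\operatorname{diag}(L,\Lambda I_d,\ell),\qquad\xi\sim N\big(0,L\operatorname{diag}(1,d^{-1}I_d,0)\big).$$
Let $v$ be the first coordinate vector, and let $m_k=\lceil4L/(\theta\nu_k)^2\rceil$. Then
$$\tfrac\theta3\min\{\nu,\sqrt L\}\le\sigma\le\tfrac\theta2\nu.$$
The noise is Gaussian, $G_k=G$, $\mathbb E\Gamma^4\le C$, and $\mathbb P(\mathcal E^c)\le\mathbb P(\chi_d^2>4d)$. So Assumptions 1–4 hold for large $d$.

Choose $x_0$ such that $h_0$ is a small positive multiple of $(1,0,1)$. The last coordinate then contributes at least half of $\Delta_0$, and each step multiplies it by $1-t_k\ell\in(0,1)$. Thus, if $T_\epsilon$ is finite,
$$\sum_{k<T_\epsilon}-\log(1-t_k\ell)\ge\tfrac12\log\frac{\Delta_0}{2\epsilon}.\tag{6}$$

**(a)** Since $\Lambda\ge2\ell$,
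$$-\log(1-t\ell)\le\frac\ell{1/\alpha-\ell+\delta}\le\ell\min\left\{\frac{2\|g\|^2}{L(g^{(1)})^2+\Lambda\|g^{(2)}\|^2},\ \frac1{\sqrt\Lambda\,\|g^{(2)}\|}\right\}.$$
We have $|g^{(3)}|\le\nu$ and $\mathbb E\|g^{(2)}\|\le2\nu$. A noncentral chi-square variable stochastically dominates a central one, so $\mathbb E\|g^{(2)}\|^{-2}\le3/\sigma^2$.

If $\nu>\sqrt L$, the second entry of the minimum has expectation at most $C(\theta)/\sqrt{L\Lambda}$.

If $\nu\le\sqrt L$, integrate the first entry over $g^{(1)}$. This variable is independent of $g^{(2)}$ and has density at most $1/\sigma$. The expectation is at most
$$\frac2L+\frac{2\pi}{\sigma\sqrt{L\Lambda}}\,\mathbb E\left[\|g^{(2)}\|+\frac{\nu^2}{\|g^{(2)}\|}\right]\le\frac{C(\theta)}{\sqrt{L\Lambda}}.$$
Taking expectations in (6) proves (a).

**(b)** With exact derivatives the middle block stays zero. Let $u=h^{(1)}/h^{(3)}$. Then
$$u^+=u\,\frac{1-\alpha L+\eta}{1-\alpha\ell+\eta},\qquad1-\alpha L=-\frac{L-\ell}{Lu^2+\ell},\qquad1-\alpha\ell=\frac{(L-\ell)u^2}{Lu^2+\ell}.$$
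For $|u|\in[1/2,2]$ and small $\eta$, this gives $\log|u^+|=-\log|u|+O(\eta)$.

Also $\eta^2\le2\Delta$, and $\Delta^+\le(1-1/(2\kappa))\Delta$ when $\Delta\le1/2$. Hence $\sum_k\eta_k\le C\kappa\sqrt{\Delta_0}$. If $\Delta_0$ is small enough, induction gives $|u_k|\in[1/2,2]$ for all $k$.

It follows that $t_k\le5/L$. Each term in (6) is then at most $10/\kappa$, which proves (b). □

## D. Proofs for Section 6

### D.1. Proof of Lemma 6.1

Each step of (5) is a Möbius map of the circle. The transition operator $\mathcal T$ therefore preserves continuous functions, and a stationary law exists.

For finite $u$, we have $u^+=u-w-1/w$ with $w\sim N(u,\tau^2)$. So $u^+$ has a density, which is positive on $\{|u^+-u|>2\}$. From $\infty$, the next state is Gaussian. Every stationary law consequently has a density that is positive outside a bounded interval. Distinct ergodic stationary laws are mutually singular, so the stationary law is unique. Since it has a density, $p(\tau)>0$.

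Now let $\tau\to0$. Put $Y=(u+1)/(u-1)$ and $y=\log|Y|$. A direct calculation gives
$$Y^+=-\frac1Y\cdot\frac{1-\zeta-\zeta^2(Y-1)/2}{1+\zeta+\zeta^2(1-1/Y)/2}.$$
Fix $K$. Let $H(y)=|y|-y^2/(2K)$ for $|y|\le K$, and $H(y)=K/2$ otherwise. We claim that, uniformly in the initial state,
$$\mathbb EH(y_2)=\mathbb EH(y_0+S)+o(\tau^2),\qquad S=2(\zeta_0-\zeta_1)\sim N(0,8\tau^2).\tag{7}$$

We may restrict to $|\zeta_0|,|\zeta_1|\le\tau^{0.9}$, since the complement has probability $o(\tau^2)$. If $|y_0|>K+1$, both values of $H$ equal $K/2$ for small $\tau$. Otherwise, expanding the recursion twice gives
$$y_2=y_0+S+E,\qquad E=\tfrac12(\zeta_0^2-\zeta_1^2)(Y_0-1/Y_0)+O_K(\tau^{2.7}).$$
If $|y_0|\le10\tau^{0.9}$, then $E=O_K(\tau^{2.7})$, and (7) follows because $H$ is Lipschitz. In the remaining case the kink of $H$ at $0$ is not crossed, so
$$H(y_2)-H(y_0+S)=H'(y_0)E+O_K(\tau^{2.7}).$$
The leading term of $E$ has mean zero by symmetry. This proves (7).

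The distributional derivative $H''$ is a point mass of weight $2$ at the origin, minus $K^{-1}\mathbf 1_{|y|<K}$. The heat equation therefore gives
$$\mathbb EH(y+S)-H(y)\ge\int_0^{8\tau^2}\varphi_{\sqrt w}(y)\,dw-\frac{4\tau^2}K.$$
If $|u|\le1/3$, then $y^2\le5u^2$, and the range $5\tau^2\le w\le8\tau^2$ alone contributes at least $\tau^2\varphi_\tau(u)$. If $|u|>1/3$, then $\varphi_\tau(u)=o(1)$.

Integrate against $\pi_\tau$, and use stationarity and (7). We obtain $p(\tau)\le4/K+o(1)$. Since $K$ is arbitrary, $p(\tau)\to0$. □

### D.2. Proof of Theorem 6.2

Constants may now depend on $\rho$ and $\gamma$, and $o(1)$ refers to $n\to\infty$, uniformly in the iterate. Iteration (1) commutes with translations, rotations and scalings of $x$. We may therefore take $x^*=0$ and $G=\operatorname{diag}(\kappa,1,\dots,1)$. Then $g=G_kx$, where
$$G_k=\begin{pmatrix}\kappa q&\sqrt\kappa\,c^T\\\sqrt\kappa\,c&W\end{pmatrix},\qquad q=\frac{\|a\|^2}m,\quad c=\frac{A^Ta}m,\quad W=\frac{A^TA}m,$$
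and $[a\ A]$ is an $m\times n$ standard Gaussian matrix.

**Step 1: preliminary bounds.** Cauchy–Schwarz gives $t\|g\|^2\le\eta^2\le x^TG_kx$. Hence
$$\|x^+\|^2\le\|x\|^2-t\,x^TG_kx.$$
The expectation of $t\,x^TG_kx$ is positive for $x\ne0$, and is lower semicontinuous there by Fatou's lemma. It is thus bounded below on compact annuli, so $x_k\to0$ almost surely. It suffices to study iterates with $\|x\|\le n^{-2}$.

Let $Z=\log(\|x\|^2/\|x^+\|^2)\ge0$. Choose a unit vector $w$ orthogonal to $x$ and to the first axis. The distance from $x$ to the line $\mathbb Rg$ is at least $\|x\|\,|w^Tg|/\|g\|$, so $Z\le2\log(\|g\|/|w^Tg|)$. Here $\|g\|\le\|x\|\operatorname{tr}G_k$. Also, $w^Tg$ has the law of $m^{-1}\sqrt{x^TGx}\,\chi_m$ times an independent standard normal. Therefore
$$\mathbb EZ^2\le C\log^2n.\tag{8}$$
The same observation shows that, almost surely, no iterate after $x_0$ lies on the first axis.

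**Step 2: one iteration.** Write $x=(x_1,y)$ and $U=\kappa x_1/\|y\|$. Normalize $\|y\|=1$, keeping the original damping factor $1/(1+\eta)$. Let $\omega=n^{0.01}$ and $M_1=1$. With probability $1-O(n^{-10})$,
$$\begin{gathered}|q-1|,\ |c^Ty|,\ |c^TWy|\le\omega/\sqrt n,\qquad\|W\|\le C,\qquad\eta\le1/n,\\ \|c\|^2=\gamma+o(1),\qquad y^TW^jy=M_j+o(1)\quad(j=1,2,3).\end{gathered}\tag{9}$$

To see this, note that $c\sim N(0,qI/m)$ given $a$, and $c\sim N(0,W/m)$ given $A$. By bidiagonalization (Silverstein, 1985), the three quantities $y^TW^jy$ have the joint law of
$$d_1,\qquad d_1(d_1+d_2),\qquad d_1(d_1+d_2)^2+d_1d_2d_3,$$
where $md_1,md_2,md_3$ are independent chi-square variables with $m,n-2,m-1$ degrees of freedom. Gaussian concentration and $\eta^2\le x^TG_kx$ now give (9).

Write $g=(g_1,g_\perp)$ and $\Xi=\sqrt\kappa\,c^Ty$. On (9), $|\Xi|\le C\omega$, and
$$g_1=qU+\Xi,\qquad g_\perp=Wy+Uc/\sqrt\kappa,$$
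$$\delta^2=\kappa qg_1^2+g_\perp^TWg_\perp+O\big(|g_1|(\omega+|U|)\big).$$
The update is $\kappa x_1^+=U-\kappa tg_1$ and $y^+=y-tg_\perp$. We work on the event (9), and distinguish two cases.

*Case $|U|>\omega^2$.* Here $\kappa qt=1+O(U^{-2}+n^{-1})$. Thus
$$\kappa x_1^+=-\Xi/q+O(|U|^{-1}+|U|/n),\qquad y^+=y-tUc/\sqrt\kappa+O(n^{-1}).$$
The vector $c$ has norm of order one and is nearly orthogonal to $y$. So $\|y^+\|\asymp1+|U|n^{-3/2}$, and $|U^+|\le C\sqrt n$. If also $|U|\le n^{0.6}$, then $U^+=-\Xi+o(1)$ and $Z=O(n^{-0.8})$.

*Case $|U|\le\omega^2$.* Here $g_\perp=Wy+o(1)$, and the error term in $\delta^2$ is $o(\kappa g_1^2+1)$. With $\bar t(z)=M_2/(z^2+M_3)$, we get
$$t=(1+o(1))\,\bar t(\sqrt\kappa g_1)+O(n^{-1}),\qquad\|y^+\|^2=1-2t+M_2t^2+o(t).$$
The quadratic is at least $\gamma/M_2$, and $\kappa t|g_1|\le C\sqrt n$. So again $|U^+|\le C\sqrt n$. Moreover,
$$Z=J(\sqrt\kappa g_1)+o\big(\bar t(\sqrt\kappa g_1)\big)+O(n^{-1}),\qquad J=-\log(1-2\bar t+M_2\bar t^{\,2}).$$
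If $|g_1|\ge\varepsilon$ for a fixed $\varepsilon>0$, then $\delta^2=\kappa qg_1^2(1+O_\varepsilon(\omega^2/n))$ and $t=O_\varepsilon(1/n)$. This gives
$$U^+=-\Xi-\frac{M_2}{U+\Xi}+o(1).$$

**Step 3: conditional expectations.** Given $a$, we have $g_1\sim N(qU,\kappa q/m)$, and $\kappa/m\to M_2\tau^2$. In particular, $|g_1|<\varepsilon$ has probability $O(\varepsilon)$. The law of $\Xi/\sqrt{M_2}$ tends to $N(0,\tau^2)$ in total variation.

Set $u=U/\sqrt{M_2}$. The functions $J$ and $\bar t$ are integrable, so we may substitute $z=\sqrt\kappa g_1$ and use dominated convergence. The bound (8) controls the complement of (9). Uniformly for $|U|\le n^{0.6}$, and for each continuous function $H$ on the circle, we obtain
$$\sqrt\kappa\,\mathbb EZ=I_\gamma\,\varphi_\tau(u)+o(1),\qquad\mathbb EH(u^+)=\mathcal TH(u)+o(1),\tag{10}$$
where $I_\gamma=M_2^{-1/2}\int_{\mathbb R}J(z)\,dz$. For every $U$, Step 2 also gives
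$$\mathbb P(|U^+|>n^{0.6})=O(n^{-10}).\tag{11}$$

Since $0<\bar t\le M_2/M_3<2/M_2$, we have $J>0$ and $I_\gamma>0$. To evaluate $I_\gamma$, use
$$1-2\bar t+M_2\bar t^{\,2}=|1-(1+i\sqrt\gamma)\bar t|^2,\qquad\int_{\mathbb R}\log|1+w/z^2|\,dz=2\pi\operatorname{Re}\sqrt w\quad(\operatorname{Re}w>0).$$
These give $I_\gamma\,p(\tau)=c_*(\rho,\gamma)$.

**Step 4: averaging.** The circle is compact and the stationary law is unique. Hence $j^{-1}\sum_{i<j}\mathcal T^i\varphi_\tau\to p(\tau)$ uniformly. For each $\varepsilon>0$ there is therefore a continuous $H$, independent of $n$, with
$$|\varphi_\tau-p(\tau)-(H-\mathcal TH)|\le\varepsilon.$$

Fix $n$, and let $U_k,u_k,Z_k$ denote the values along the SA-GD run. We apply the strong law for martingale differences with bounded second moments three times.

- By (11), the times with $|U_k|>n^{0.6}$ have upper density $O(n^{-10})$.
- The averages of $H(u_{k+1})-\mathbb E_kH(u_{k+1})$ tend to zero. By (10) and telescoping, every limit point of the averages of $\varphi_\tau(u_k)$ is within $\varepsilon+o(1)$ of $p(\tau)$.
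- By (8), the averages of $Z_k-\mathbb E_kZ_k$ tend to zero.

The exceptional times contribute $O(n^{-9})$ to the averages of $\sqrt\kappa\,\mathbb E_kZ_k$, again by (8). By (10), almost surely every limit point of
$$\frac{\sqrt\kappa}k\sum_{j<k}Z_j=\frac{\sqrt\kappa}k\log\frac{\|x_0\|^2}{\|x_k\|^2}$$
is within $I_\gamma\varepsilon+o(1)$ of $c_*(\rho,\gamma)$. The $o(1)$ term is deterministic and independent of $x_0$. Since $\varepsilon$ is arbitrary, the theorem follows. □
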